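# A Short Proof of the Optimality and Duality Gap Theorems for Multicommodity Flow Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the optimality criterion and the duality gap bound of Schneur and Orlin for multicommodity flows with quadratic penalties. Both follow from one observation: one flow run backward and another run forward form a circulation. The criterion holds for arbitrary data. The gap bound applies at the end of each scaling phase with step size at most 1, when demands are integral and no directed cycle has negative cost. The proof uses no node potentials, reduced costs or Kuhn-Tucker conditions.

## 1. Introduction

In a multicommodity flow problem, several commodities compete for the arc capacities of one network. Schneur and Orlin [1995, 1998] replace the capacities by quadratic penalties of weight $\rho$, and improve the flow by moving $\delta$ units of one commodity around one cycle at a time. Their central result is that a flow admitting no such improvement is nearly optimal. It has an exact form (their Theorem 1) and a quantitative form (their Theorem 3). The latter bounds the duality gap by $2\delta\rho nD$, where $n$ is the number of nodes and $D$ is the total demand. Our theorem numbers and comments refer to the 1995 working paper.

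The original proof assumes a strongly connected network and constructs node potentials from shortest paths in each residual network. It establishes approximate complementary slackness for the resulting reduced costs. It then appeals to the Kuhn-Tucker conditions for Theorem 1, and rewrites the Lagrangian in terms of reduced costs for Theorem 3. We know of no other proof of Theorem 3.

Negative cycle criteria themselves are classical. The textbook proof splits the difference of two flows into cycles that conform to its signs (Ahuja, Magnanti and Orlin [1993], Bertsekas [1998]). For convex costs, Weintraub [1974] used improving cycles to bound the distance from the optimal value, and Ouorou and Mahey [2000] developed cycle cancelling for several commodities. Goldberg and Tarjan [1989] related approximate complementary slackness to mean cycle costs.

In this paper we derive both theorems from one inequality, proved in a paragraph. We place two flows on opposite copies of the arcs, so that neither potentials nor a conforming decomposition are needed. The ingredients are known: the arc prices are those of Schneur and Orlin, the splitting of a circulation into cycles is standard, and our expression for the gap is the linearization bound of Frank and Wolfe [1956]. For Theorem 1 alone, our argument is a slightly leaner form of the textbook one. The main saving is that the same paragraph also yields Theorem 3, with $n-1$ in place of $n$.

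Section 2 describes the problem and the algorithm. Section 3 proves the inequality and Theorem 1. Section 4 proves the duality gap theorems, and shows that the remaining theorem of the working paper, an iteration count, fails as stated. Section 5 summarizes. No outside result is used in the proofs.

## 2. The Penalty Problem and the Scaling Algorithm

Let $G=(N,A)$ be a directed network with $n$ nodes and arc capacities $u_a$. Commodity $k=1,\dots,K$ has demand $b^k$, source $s(k)$, sink $t(k)$ and unit costs $c_a^k$. Put $D=\sum_k b^k$.

A *flow* is a nonnegative vector $x=(x_a^k)$ in which each $x^k$ ships $b^k$ units from $s(k)$ to $t(k)$ and is conserved at the other nodes. It may violate the capacities. Capital letters denote arc totals, as in $X_a=\sum_k x_a^k$, and $|x|$ denotes the sum of all entries of $x$. For $\rho>0$, the penalty problem PMM($\rho$) is to minimize

$$f_\rho(x)=c\cdot x+\rho\sum_{a\in A}e_a(x)^2,\qquad e_a(x)=\max\{0,X_a-u_a\},\tag{1}$$

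over all flows. We call $e_a(x)$ the *excess* of arc $a$.

The *$\delta$-residual network* of commodity $k$ has a forward copy of every arc, and a backward copy of every arc with $x_a^k\ge\delta$. A *$\delta$-cycle* is a directed cycle of this network. Sending $\delta$ units around it raises $x^k$ by $\delta$ on its forward arcs and lowers $x^k$ by $\delta$ on its backward arcs. A flow is *$(\delta,\rho)$-optimal* if no such move decreases $f_\rho$.

The algorithm starts with each commodity on a shortest path and with $\delta=2^{\lceil\log_2\max_k b^k\rceil}$. A phase makes improving moves until the flow is $(\delta,\rho)$-optimal. Then $\delta$ is halved, $\rho$ is multiplied by a constant $R\in(1,2)$, and the next phase begins. The following criterion, proved in Section 3, justifies this scheme.

**Theorem 1:**

A flow $x$ solves PMM($\rho$) if and only if it is $(\delta,\rho)$-optimal for every sufficiently small $\delta>0$.

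## 3. Optimality Conditions

Fix a flow $x$, and define the marginal costs $g_a^k=c_a^k+2\rho e_a(x)$. For every change $z$ in the flow,

$$g\cdot z\;\le\; f_\rho(x+z)-f_\rho(x)\;\le\; g\cdot z+\rho\sum_{a\in A}Z_a^2.\tag{2}$$

To check this on one arc, put $e=e_a(x)$, $e'=e_a(x+z)$ and $h=Z_a$. We need $e^2+2eh\le e'^2\le(e+h)^2$. The right inequality holds because $0\le e'\le|e+h|$. The left one is trivial if $e=0$. Otherwise $e'\ge e+h$, so $e'^2\ge 2ee'-e^2\ge e^2+2eh$.

**Lemma 1:**

Let $x$ be $(\delta,\rho)$-optimal. Let $w$ and $y$ be flows, with $y_a^k>0$ only where $x_a^k\ge\delta$. Then

$$g\cdot(y-w)\le\delta\rho\,(|y|+|w|).\tag{3}$$

**Proof:**

In the $\delta$-residual network of commodity $k$, give the forward copy of $a$ the price $g_a^k+\delta\rho$ and the backward copy the price $-g_a^k+\delta\rho$. By (2), sending $\delta$ units around a cycle changes $f_\rho$ by at most $\delta$ times the price of the cycle. Hence no cycle has negative price.

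Now put $w^k$ on the forward copies and $y^k$ on the backward copies. Since $w^k$ and $y^k$ meet the same demand, this is a nonnegative circulation. It is therefore a nonnegative combination of cycles: follow positive arcs until a node repeats, subtract the cycle found until one of its arcs is empty, and repeat. So its total price is nonnegative:

$$g^k\cdot(w^k-y^k)+\delta\rho\,(|w^k|+|y^k|)\ge0.$$

Summing over $k$ gives (3). $\square$

**Proof of Theorem 1:**

An optimal flow admits no improving move. Conversely, let $x$ be $(\delta,\rho)$-optimal for all small $\delta$, and let $w$ be any flow. Once $\delta$ is below every positive entry of $x$, Lemma 1 applies with $y=x$. Letting $\delta\to0$ gives

$$g\cdot(w-x)\ge0.\tag{4}$$

By (2), $f_\rho(w)\ge f_\rho(x)$. $\square$

## 4. The Dual Problem and Performance Bounds

### 4.1 The induced duality gap

Write $e_a=e_a(x)$. The flow $x$ induces the multipliers $\lambda_a=2\rho e_a$ and the Lagrangian dual value

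$$v=\inf\Big\{c\cdot w+\sum_{a\in A}\big[\rho\eta_a^2+\lambda_a(W_a+\sigma_a-\eta_a-u_a)\big]\Big\},$$

taken over flows $w$, excess variables $\eta\ge0$ and slack variables $\sigma\ge0$. The *induced duality gap* is $\mathrm{GAP}=f_\rho(x)-v$.

The choice $\sigma=0$, $\eta=e$ minimizes each bracket. Thus $v=\inf_w g\cdot w-M$, where $M=\sum_a(\rho e_a^2+\lambda_au_a)$. Since $\lambda_a(X_a-u_a)=2\rho e_a^2$, we also have $f_\rho(x)=g\cdot x-M$. Therefore

$$\mathrm{GAP}=\sup_w\; g\cdot(x-w).\tag{5}$$

**Theorem 2:**

If $x$ solves PMM($\rho$), then $\mathrm{GAP}=0$.

**Proof:**

Such a flow is $(\delta,\rho)$-optimal for every $\delta$, so (4) holds. Hence $w=x$ attains the supremum in (5). $\square$

For the next theorem we assume that no directed cycle of $G$ has negative cost for any commodity. This is implicit in the original paper, whose initial flow and dual solution are computed by shortest paths.

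**Theorem 3:**

Suppose that no directed cycle of $G$ has negative cost for any commodity. Let $x$ be a $(\delta,\rho)$-optimal flow whose positive entries are all at least $\delta$. Then

$$\mathrm{GAP}\le 2\delta\rho\,(n-1)D.$$

In particular, for integral demands this bound holds at the end of every phase with $\delta\le1$.

**Proof:**

Suppose that $x^k$ is positive on a directed cycle $C$ of $G$. Withdrawing $\delta$ units from $C$ raises neither the linear cost nor any excess, and it lowers every positive excess on $C$. Since $f_\rho$ cannot decrease, $C$ has zero cost and no excess. So its $g^k$-cost is zero.

Subtracting such cycles until none remains gives a flow $y\le x$ with $g\cdot y=g\cdot x$. Each $y^k$ is acyclic, and so ships its demand along simple paths. Since $g\ge c$, there are no negative cycles for $g$, and the supremum in (5) is attained by a flow $w$ along simple shortest paths. Thus $|y|$ and $|w|$ are at most $(n-1)D$, and Lemma 1 gives

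$$\mathrm{GAP}=g\cdot(y-w)\le2\delta\rho\,(n-1)D.$$

For the last assertion, $\delta\le1$ is a power of 2. The integral initial flow and all steps taken so far are then multiples of $\delta$, and so is every entry of $x$. $\square$

The assumption on the costs cannot be dropped. Take $\delta=\rho=1$ and one unit of demand on a single arc of capacity 1. Add a disjoint cycle of two arcs, each with cost $-3/2$ and integral capacity $U$. The first phase sends $U+1$ units around this cycle, after which both of its arcs have marginal cost $1/2$. The gap is $U+1$, although $n=4$ and $D=1$.

### 4.2 The number of cycles in a phase

Theorem 4 of the working paper concerns a variant of the algorithm. This variant accepts a cycle $Q$ only if the move lowers $f_\rho$ by at least $\delta^2\rho$ per arc of $Q$. The theorem asserts that each phase then uses at most $2nD/\delta$ cycles. We do not reprove it, because it fails when acceptable cycles may be chosen arbitrarily. Theorems 1–3 do not depend on it.

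Take $K$ commodities of unit demand from $s$ to $t$, and an arc $(s,t)$ of cost 0 and capacity 1. Add the 400 routes $s\to p_i\to q_j\to t$ for $1\le i,j\le20$, using arcs of capacity $K$. The middle arcs have costs $2K+10,\,2K+20,\dots,2K+4000$, and the other arcs have cost 0. Thus $n=42$ and $D=K$. Start with $\delta=\rho=1$ and $R=3/2$.

All flow starts on $(s,t)$. The first phase makes no move, since diverting one unit saves less than $2K$ in penalty. In the second phase $\delta=1/2$, $\rho=3/2$ and $\delta^2\rho=3/8$. If $(s,t)$ has excess $e\ge1/2$, diverting half a unit to the most expensive route changes $f_\rho$ by

$$K+2000-\tfrac32e+\tfrac38.$$

This four-arc cycle is acceptable while $e\ge2K/3+1335$. Each diverted half unit can then descend through the other 399 routes, saving 5 each time on a cycle of at most six arcs. The phase can therefore use $800K/3-O(1)$ cycles. For large $K$ this exceeds $2nD/\delta=168K$.

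The original count omits the jump in the objective when $\rho$ increases. Suppose that the previous phase, with parameter $\rho/R$, ends at a flow $x$ with gap $\Gamma$. By (2) and (5), every flow $w$ satisfies $f_\rho(w)\ge f_{\rho/R}(w)\ge f_{\rho/R}(x)-\Gamma$. In a network without loops, each accepted cycle saves at least $2\delta^2\rho$. The number of cycles in the new phase is thus at most

$$\frac{\Gamma+\rho(1-1/R)\sum_a e_a(x)^2}{2\delta^2\rho}.$$

## 5. Summary

Pricing a single circulation gives inequality (3). Letting $\delta$ tend to zero yields the optimality criterion and the vanishing of the gap at an optimum. Keeping $\delta$ fixed and counting the arcs on a path yields the gap bound of Theorem 3.
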